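# The Resolution of Change-point Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how precisely a single change-point can be located when all that is known is that some permutation test has detected it. The test, the sample space and the two distributions are arbitrary. With $n$ observations, every permutation test of level $\alpha$ can be supplemented by an interval of $(1+o(1))\,n\log(1/\delta)/\log(1/\alpha)$ instants, such that the probability of raising an alarm and missing the change-point is at most $\delta$. This holds whenever $1\ll\log(1/\delta)\ll\log(1/\alpha)\ll n$, and the constant one is optimal. The kernel Fisher discriminant test, calibrated by permutation, is a worst case. We also obtain the optimal constant for every range of change-point locations. Near a relative position $t\neq1/2$ it exceeds the Gaussian value $4t(1-t)$, and it behaves like $t\log(1/t)$ as $t\to0$. The upper bound rests on hypercontractivity, and the interval is not computed in polynomial time.

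## 1 Introduction

Change-point analysis has two goals: to detect a change and to locate it. Harchaoui, Bach and Moulines [1] address both with one statistic. They scan the sample with a kernel Fisher discriminant ratio, use the maximum for detection, and use the maximizer for localization. Their theorems concern detection, while the accuracy of the estimated location is supported by experiments.

Localization guarantees are now available for many particular models and measures of separation [2, 3, 4, 5]. There are also distribution-free confidence sets [6, 7], including sets that remain valid conditionally on the decision of an arbitrary detector [8]. To our knowledge, the available bounds on their length need assumptions on the distributions or on the score. This leaves open how much a detection guarantee, by itself, says about the location.

We answer this question with an exact constant. Consider all permutation tests of level $\alpha$, and changes whose relative position lies in $[u,v]$. In the regime $1\ll\log(1/\delta)\ll\log(1/\alpha)\ll n$, the shortest interval that can accompany every such test with miss probability $\delta$ has length
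$$
(1+o(1))\;\frac{n}{\min_{u\le t\le v}\kappa(t)}\;\frac{\log(1/\delta)}{\log(1/\alpha)} .
$$
Here $\kappa$ is given by an elementary variational formula, and its minimum is $\kappa(1/2)=1$. The upper bound uses the same $n$ observations as the test and assumes nothing about its power. The lower bound holds even when both distributions are known and the detection probability tends to one. At $t=1/2$ it holds for the statistic of [1], with any nonconstant kernel and any regularization parameter.

Section 2 formulates the problem and Section 3 states the main result. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats tests that are not calibrated by permutation and discusses earlier work.

## 2 Detection and localization

This section fixes the model and defines the quantity to be computed.

**Change-point model** The observations $X=(X_1,\dots,X_n)$ take values in a measurable space $\mathcal X$. A change at $k^\star\in\{1,\dots,n-1\}$ means that $X$ has law
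$$\mathbb P_{k^\star}=P^{\otimes k^\star}\otimes Q^{\otimes(n-k^\star)} .$$

**Permutation calibration** For a test $\varphi:\mathcal X^n\to\{0,1\}$, let $\bar\varphi(x)$ be the average of $\varphi$ over the $n!$ reorderings of $x$. The test has *permutation level* $\alpha\in(0,1)$ if $\bar\varphi\le\alpha$ everywhere. Any statistic gives such a test: reject when at most a fraction $\alpha$ of the reorderings produce a value at least as large as the observed one. We write $L=\log(1/\alpha)$ throughout.

**Resolution** An *$r$-interval rule* maps the sample to a set $\hat C$ of at most $r$ consecutive integers. Its *miss probability* is
$$\mathbb P_{k^\star}(\varphi=1,\ k^\star\notin\hat C).$$
Suppose that this is at most $\delta$. Reporting $\hat C$ after an alarm, and the whole range otherwise, then gives a confidence set of level $1-\delta$. If the detection probability is $\pi>0$, the coverage conditional on an alarm is at least $1-\delta/\pi$.

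Let $0\le u<v\le1$. The *resolution* $R_n(\alpha,\delta;u,v)$ is the least $r$ with the following property. On every space $\mathcal X$, every test of permutation level $\alpha$ admits an $r$-interval rule whose miss probability is at most $\delta$ for all $P,Q$ and all $k^\star\in[un,vn]$. The rule may depend on the test, but not on $P,Q,k^\star$.

**The maximizer of the scan is not enough** Let $P$ and $Q$ be point masses at $0$ and $1$, let $n$ be a multiple of ten, and let $k^\star=0.3n$. Scan $0.1n\le k\le0.9n$ with $k(n-k)/n$ times the squared difference of the two segment medians. After a random reordering, the scan is nonzero only if some segment is at least half zeros. By Hoeffding's inequality this has probability at most $2ne^{-n/125}$. The test thus rejects at an exponentially small level, yet the maximizer is $n/2$. A general localization rule has to use the test in another way.

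## 3 The optimal constant

We first describe where the constant comes from. Suppose that a rare event occurs at rate $a$ before the relative time $t$, and at rate $b$ afterwards. With $m=ta+(1-t)b$, set
$$
D_t(a,b)=ta\log\frac am+(1-t)b\log\frac bm,\qquad
N_\theta(a,b)=\theta a+(1-\theta)b-a^\theta b^{1-\theta}.
$$
The entropy $D_t$ measures the evidence that a change has occurred. The Chernoff information $\max_\theta N_\theta$ measures the evidence about its location, per unit of time. Define
$$
\kappa_\theta(t)=\inf_{a,b>0,\ a\ne b}\frac{N_\theta(a,b)}{D_t(a,b)},\qquad
\kappa(t)=\max_{0\le\theta\le1}\kappa_\theta(t),\qquad 0<t<1 .
$$
Put $\kappa(0)=\kappa(1)=\infty$ and $\kappa_{u,v}=\min_{[u,v]}\kappa$.

**Large-sample setting** With $L=\log(1/\alpha_n)$ and $H=\log(1/\delta_n)$, we assume
$$
\textbf{(R)}\qquad H\to\infty,\qquad H/L\to0,\qquad L/n\to0 .
$$
In particular, $\alpha_n$ may tend to zero arbitrarily slowly.

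**Theorem 1** *Assume (R) and fix $0\le u<v\le1$. Then*
$$
R_n(\alpha_n,\delta_n;u,v)\sim\frac{n}{\kappa_{u,v}}\,\frac{\log(1/\delta_n)}{\log(1/\alpha_n)} .
$$
*If $[u,v]$ contains $1/2$, then $\kappa_{u,v}=1$.*

The next result describes the constant.

**Proposition 2** *Let $\zeta=\log(t/(1-t))$.*

*(i) The function $\kappa_\theta(t)$ is concave in $\theta$ and jointly continuous on $(0,1)^2$. The function $\kappa$ is continuous on $(0,1)$.*

*(ii) We have*
$$1\le\frac{\sinh\zeta}{\zeta}=\kappa_{1/2}(t)\le\kappa(t)\le\frac1{4t(1-t)},$$
*and the last inequality is strict unless $t=1/2$.*

*(iii) As $t\to0$, $\kappa(t)=\kappa(1-t)\sim1/(t\log(1/t))$.*

*Proof.* (i) The function $N_\theta$ is continuous, concave and nonnegative in $\theta$. Hence $\kappa_\theta(t)$ is concave, nonnegative and upper semicontinuous in $\theta$, and its maximum is attained. With $I(a,w)=a\log(a/w)-a+w\ge0$,
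$$D_t(a,b)=\min_{w>0}\{tI(a,w)+(1-t)I(b,w)\}.\tag{1}$$
So $D_t/D_s$ lies between $t/s$ and $(1-t)/(1-s)$, uniformly in $a,b$. The continuity statements follow.

(ii) The two-point logarithmic Sobolev inequality [9, Appendix] states that
$$D_t(a,b)\le\frac{\zeta}{2\sinh\zeta}(\sqrt a-\sqrt b)^2,$$
and that this constant is optimal. Since $N_{1/2}=(\sqrt a-\sqrt b)^2/2$, this gives $\kappa_{1/2}$. Letting $a/b\to1$ gives $\kappa_\theta(t)\le\theta(1-\theta)/(t(1-t))$, and hence the last inequality. Equality there would require the maximizer to be $\theta=1/2$. But for $\zeta\ne0$ we have $\sinh\zeta/\zeta<\cosh^2(\zeta/2)=1/(4t(1-t))$.

(iii) Symmetry follows by exchanging $(a,\theta,t)$ with $(b,1-\theta,1-t)$. Letting $b\to0$ gives $\kappa_\theta(t)\le\theta/(t\log(1/t))$.

For the lower bound, fix $\theta\in(0,1)$ and a large $K$. On $a/b\le K$, the ratio $N_\theta(a,b)/I(a,b)$ is bounded below by some $c>0$. Also $D_t\le tI(a,b)$ by (1), so $N_\theta/D_t\ge c/t$. On $a/b>K$, we have $N_\theta\ge a(\theta-K^{\theta-1})$ and $D_t\le ta\log(1/t)$. Thus $\liminf_{t\to0}t\log(1/t)\kappa(t)\ge\theta-K^{\theta-1}$. Let $K\to\infty$, then $\theta\to1$. ∎

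**Remark** For a Gaussian mean shift of size $\mu$ with unit variance, the detection and localization exponents are $nt(1-t)\mu^2/2$ and $r\mu^2/8$. They suggest the factor $4t(1-t)$ in place of $1/\kappa(t)$, in line with the Brownian bridge weighting of [1]. At the centre of the sample, no model is worse than this Gaussian one. Everywhere else some models are strictly worse, by a factor that diverges at the boundary.

## 4 From a test to an interval

We explain the argument before giving the statements. Fix the unordered sample. Call an event *local* at a position if it depends only on which observations come before that position and on their order near it. Hypercontractivity shows that two rare events, local at distant positions, seldom occur together. Events that are not rare are handled by intersecting with the rejection region, which is itself rare. In any collection of local events, one of them therefore seldom occurs together with both an alarm and a distant member. Removing such events one at a time ranks them all, and we locate the change by a running maximum of this rank.

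**Random time stamps** Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$, with order statistics $U_{(k)}$. The process $Z_z=(\mathbf 1\{U_i\le z\})_{i\le n}$ is Markov and has independent coordinates. An event is *before $s$* if it is determined by $(Z_z)_{z\le s}$, and *after $t$* if it is determined by $(Z_z)_{z\ge t}$.

**Lemma 3** *Let $0<s<t<1$, $c>0$ and $c(t-s)<\theta_0<1$. Assume that $\kappa_\theta(z)\ge c$ for all $z\in[s,t]$ and $\theta\in[\theta_0-c(t-s),\theta_0]$. If $E$ is before $s$, $F$ is after $t$, and both have probability at most $h\le1$, then*
$$\mathbb P(E\cap F)\le h^{1+c(t-s)} .$$

*Proof.* We use the differentiation argument of Gross [10]. First take $n=1$ and $f:\{0,1\}\to(0,\infty)$. Put $f_z(i)=\mathbb E[f(Z_t)\mid Z_z=i]$ and $\theta=\theta(z)=\theta_0-c(t-z)$. Then
$$f_z(1)=f(1),\qquad \partial_zf_z(0)=\frac{f_z(0)-f(1)}{1-z}.$$
With $a=f_z(1)^{1/\theta}$, $b=f_z(0)^{1/\theta}$ and $m=za+(1-z)b$,
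$$\theta\,\partial_za=-ca\log a,\qquad \theta\,\partial_zb=-cb\log b+\frac{b-a^\theta b^{1-\theta}}{1-z}.$$
Consequently
$$m\,\partial_z(\theta\log m)=N_\theta(a,b)-cD_z(a,b)\ge0 .$$
Since $\theta\log m=\log\|f_z(Z_z)\|_{1/\theta}$, we obtain
$$\big\|\mathbb E[f(Z_t)\mid Z_s]\big\|_{1/\theta(s)}\le\|f(Z_t)\|_{1/\theta_0}.\tag{2}$$
This extends to $f\ge0$ by continuity. It extends to every $n$ by the usual tensorization through Minkowski's inequality, because $1\le1/\theta_0\le1/\theta(s)$.

Now let $e(Z_s)=\mathbb P(E\mid Z_s)$ and $f(Z_t)=\mathbb P(F\mid Z_t)$, both with values in $[0,1]$. The Markov property, Hölder's inequality and (2) give
$$\mathbb P(E\cap F)=\mathbb E[e(Z_s)f(Z_t)]\le\|e(Z_s)\|_{1/(1-\theta(s))}\|f(Z_t)\|_{1/\theta_0}\le h^{1-\theta(s)+\theta_0}.\qquad∎$$

Say that an interval $W\subset(0,1]$ satisfies $(\mathbf E_{c,K})$ if, for all $0<s<t<1$ in its closure and all $E,F,h$ as in Lemma 3,
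$$\mathbb P(E\cap F)\le h^{1+y(t-s)},\qquad y(g)=\frac{cg}{1+Kg}.$$
We need two cases.

**(a)** *The interval $(0,1]$ satisfies $(\mathbf E_{1,2})$.* By concavity, $\kappa_\theta(z)\ge2\theta\kappa_{1/2}(z)\ge2\theta$ for $\theta\le1/2$. Apply Lemma 3 with $\theta_0=1/2$ and $c=1/(1+2(t-s))$.

**(b)** *If $0<c<\kappa_{u,v}$, then for some $\beta>0$ the interval $W=(u-\beta,v+\beta]\cap(0,1]$ satisfies $(\mathbf E_{c,1/\beta})$.* Each point of $[u,v]$ has a neighbourhood on which $\kappa_\theta(z)\ge c$ for all $\theta$ in some nondegenerate interval $\Theta\subset(0,1)$. At points of $(0,1)$ this follows from continuity. At $0$ and $1$ take $\Theta=[1/4,1/2]$, since $\kappa_{1/2}$ diverges there.

Take a finite subcover. For $\beta$ small, every subinterval of $\overline W$ of length at most $\beta$ lies in one of these neighbourhoods, and $c\beta$ is less than the length of each $\Theta$. Apply Lemma 3, replacing $t$ by $s+\beta$ if $g=t-s>\beta$. This gives the exponent $1+c\min(g,\beta)\ge1+cg/(1+g/\beta)$.

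**Ranking the local events** For nonempty $S\subset\{1,\dots,n\}$, let $\Omega_S$ be the event that the $|S|$ smallest stamps are those indexed by $S$. Set
$$\psi(g)=\frac{y(g)}{1+y(g)}=\frac{cg}{1+(K+c)g},\qquad \nu=\frac{c}{(1+K+c)^2},\qquad A=2e^{2c}(1+1/\nu).$$
Note that $\nu\le\psi'\le c$ on $[0,1]$.

**Lemma 4** *Let $W$ satisfy $(\mathbf E_{c,K})$, let $B$ be an event determined by $U$ with $\mathbb P(B)\le\alpha$, and let $0<\ell\le1$. There is a possibly empty interval $J=J(U)$ of length at most $\ell$ such that, for every nonempty $S$,*
$$\mathbb P\big(B,\ U_{(|S|)}\in W\setminus J\ \big|\ \Omega_S\big)\le A\alpha^{\psi(\ell)} .$$

*Proof.* Write $\varepsilon=A\alpha^{\psi(\ell)}$. If $\ell L<2$, then $\varepsilon\ge1$ and there is nothing to prove. Otherwise put $q=\lfloor\ell L\rfloor-1\ge1$.

Cut $W$ into consecutive cells $W_j$ of length $1/L$, the last possibly shorter. The *record* $G_j$ consists of the set of indices whose stamps lie to the left of $W_j$, together with the ordered list of indices whose stamps lie in $W_j$. A *node* is a pair $(j,G)$ with $\mathbb P(G_j=G)>0$. There are finitely many nodes. For a set $\mathcal V$ of nodes, let
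$$E_j=\{(j,G_j)\in\mathcal V\},\qquad F_j=\bigcup_{|j'-j|>q}E_{j'} .$$
We claim that every nonempty $\mathcal V$ contains a node $(j,G)$ with
$$\mathbb P(B\cap F_j\mid G_j=G)\le\varepsilon.\tag{3}$$

To see this, choose $j$ maximizing $h=\mathbb P(E_j)$. The record of a cell is determined by $Z$ on the closure of that cell. So if $i\ge1$ cells lie strictly between $W_j$ and $W_{j'}$,
$$\mathbb P(B\cap E_j\cap E_{j'})\le\min\{\alpha,h^{1+y(i/L)}\}\le h\,\alpha^{\psi(i/L)} .$$
The last step bounds the minimum by the geometric mean with weights $y/(1+y)$ and $1/(1+y)$. Each $i$ arises from at most two values of $j'$. Hence
$$\frac{\mathbb P(B\cap E_j\cap F_j)}{h}\le2\sum_{q\le i\le L}e^{-L\psi(i/L)}\le\frac{2e^{-L\psi(q/L)}}{1-e^{-\nu}}\le\varepsilon,$$
where we used $\ell-q/L\le2/L$ and $(1-e^{-\nu})^{-1}\le1+1/\nu$. Averaging over the records that make up $E_j$ proves (3).

Start with all nodes, and repeatedly remove one that satisfies (3) for the current set $\mathcal V$. Let $\Delta_j$ be the step at which the observed node $(j,G_j)$ is removed. Retain the cell $W_j$ if
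$$\Delta_j>\Delta_{j'}\quad\text{for all }j'\text{ with }|j'-j|>q .$$
The indices of two retained cells differ by at most $q$. The smallest interval $J$ containing the retained cells therefore has length at most $(q+1)/L\le\ell$.

Suppose that $G_j=G$ and that $W_j$ is not retained. Then some observed node more than $q$ cells away was still present when $(j,G)$ was removed. By (3), every node satisfies
$$\mathbb P(B,\ W_j\not\subset J\mid G_j=G)\le\varepsilon.\tag{4}$$
Finally, the event $\Omega_S\cap\{U_{(|S|)}\in W_j\}$ is determined by $G_j$. It says that $S$ is the union of the left set and a nonempty initial part of the list. Multiply (4) by $\mathbb P(G_j=G)$, and sum over these records and over $j$. ∎

We now return to the data. The following bound requires no trimming of the boundary.

**Proposition 5** *Let $1\le r\le n$, $0<\eta<1$ and $\ell=(1-\eta)r/n$. Every test of permutation level $\alpha$ admits an $r$-interval rule such that, for all $P,Q,k^\star$,*
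$$\mathbb P_{k^\star}(\varphi=1,\ k^\star\notin\hat C)\le504\,\alpha^{\ell/(1+3\ell)}+2(r+1)e^{-\eta^2r/2}.$$

*Proof.* For any $W$ satisfying $(\mathbf E_{c,K})$, we construct a rule with miss probability at most
$$2A\alpha^{\psi(\ell)}+2(r+1)e^{-\eta^2r/2}+2\,\mathbb P(U_{(k^\star)}\notin W).\tag{5}$$
The statement is case (a), where $A=34e^2<252$.

Draw $U$ independently of $X$, and let $Y_i=X_k$ when $U_i=U_{(k)}$. Sorting $Y$ by its stamps recovers $X$. For $x\in\mathcal X^n$, let $B_x$ be the event that $\varphi$ rejects when $x$ is sorted by $U$. Then $\mathbb P(B_x)=\bar\varphi(x)\le\alpha$. Only finitely many events $B_x$ can arise. Fix an interval from Lemma 4 for each of them, and let $J$ be the one attached to $B_Y$.

Let $|S|=k^\star$. Given any value of $U$ in $\Omega_S$, the $Y_i$ are independent, with law $P$ for $i\in S$ and law $Q$ otherwise. Thus $Y$ and $U$ are independent given $\Omega_S$. Applying Lemma 4 conditionally on $Y$, and averaging over $S$, gives
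$$\mathbb P_{k^\star}(\varphi=1,\ U_{(k^\star)}\in W\setminus J)\le A\alpha^{\psi(\ell)} .$$

Let $C'=\{k:U_{(k)}\in J\}$ if this set has at most $r$ elements, and $C'=\emptyset$ otherwise. If $U_{(k^\star)}\in J$ but $k^\star\notin C'$, then $U_{(i+r)}-U_{(i)}\le\ell$ for some $i\in[k^\star-r,k^\star]$. Each such spacing has the law of $U_{(r)}$, and
$$\mathbb P(U_{(r)}\le\ell)=\mathbb P(\mathrm{Bin}(n,\ell)\ge r)\le\big((1-\eta)e^\eta\big)^r\le e^{-\eta^2r/2}.$$
So the miss probability of the randomized rule $C'$ is at most half of (5).

To remove the randomization, consider the integers $k$ with $\mathbb P(k\in C'\mid X)>1/2$. Any two of them belong to a common realization of $C'$, so they all fit in a set $\hat C$ of at most $r$ consecutive integers. Since $\mathbf 1\{k^\star\notin\hat C\}\le2\,\mathbb P(k^\star\notin C'\mid X)$, the bound (5) follows. ∎

*Proof of the upper bound in Theorem 1.* Fix $0<c<\kappa_{u,v}$ and $0<\eta<1$. Take $W$ from case (b), and let
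$$r=\left\lceil\frac{nH}{(1-\eta)^2cL}\right\rceil .$$
By (R), $r/n\to0$, $r/H\to\infty$ and $L\psi(\ell)\sim H/(1-\eta)$. The first two terms of (5) are therefore $o(\delta_n)$. For $k^\star\in[un,vn]$, Hoeffding's inequality bounds the third by $4e^{-2n\beta^2}=o(\delta_n)$. Hence $R_n\le r$ for large $n$. Let $c\uparrow\kappa_{u,v}$ and $\eta\downarrow0$. ∎

**Remark** This section uses only that the law of $X$ is invariant under reorderings within each of the two segments. The upper bounds thus hold under that weaker assumption as well.

## 5 Lower bounds

We now construct changes that are detected at level $\alpha_n$ but cannot be located more precisely. They alter the frequencies of finitely many rare letters. Given fixed positive numbers $a_j\ne b_j$ for $1\le j\le p$, set
$$P_n(\{j\})=a_jL/n,\qquad Q_n(\{j\})=b_jL/n,\tag{6}$$
and put the remaining mass on the letter $0$. Using several letters allows us to exchange the maximum and the infimum in the definition of $\kappa$.

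**Proposition 6** *Assume (R). Fix $t\in(0,1)$ and $c>\kappa(t)$, and put $k_n=\lfloor tn\rfloor$ and $r_n=\lfloor nH/(cL)\rfloor$. There are laws of the form (6) and tests $\varphi_n$ of permutation level $\alpha_n$ such that, for large $n$:*

*(i) the detection probability is at least $1-\delta_n$ at both $k^\star=k_n$ and $k^\star=k_n+r_n$;*

*(ii) every $r_n$-interval rule, even one that knows $P_n$ and $Q_n$, has miss probability greater than $\delta_n$ at one of these two locations.*

*Proof.* **Choice of the letters.** Consider $\int(N_\theta/D_t)\,d\mu$, where $\mu$ ranges over finitely supported probability measures on pairs $a\ne b$. This function is affine in $\mu$, and continuous and concave in $\theta$ on the compact set $[0,1]$. For such a function, the minimax theorem [11] gives $\inf_\mu\max_\theta=\max_\theta\inf_\mu$, and the latter equals $\kappa(t)$. Both $N_\theta$ and $D_t$ are homogeneous of degree one. Rescaling the atoms of a nearly optimal $\mu$ therefore gives pairs with
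$$\sum_jD_t(a_j,b_j)>1,\qquad N^*:=\max_\theta\sum_jN_\theta(a_j,b_j)<c.\tag{7}$$

**The test.** Let $S_j$ count the letter $j$ among the first $k_n$ observations, and let $S_j'$ count it among the others. Put $M=\sum_{j\ge1}(S_j+S_j')$, $t_n=k_n/n$ and $m_j=t_na_j+(1-t_n)b_j$. Define
$$\Lambda=\sum_{j\ge1}\Big(S_j\log\frac{a_j}{m_j}+S_j'\log\frac{b_j}{m_j}\Big),\qquad \varphi_n=\mathbf 1\{M\le n/2,\ \Lambda\ge L+\log2\}.$$

Fix a sample with $M\le n/2$. If its $M$ nonzero entries were assigned to the left segment independently with probability $t_n$, then $e^\Lambda$ would have mean one. Under a uniform reordering, an assignment with $i$ entries on the left has its independent probability multiplied by
$$\frac{\mathbb P(\mathrm{Bin}(n-M,t_n)=k_n-i)}{\mathbb P(\mathrm{Bin}(n,t_n)=k_n)} .$$
By Stirling's formula this is at most $\sqrt2+o(1)$, uniformly in $i$ and $M\le n/2$. For large $n$, the permutation mean of $e^\Lambda$ is thus at most $2$. Markov's inequality shows that $\varphi_n$ has permutation level $\alpha_n$.

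At either location, $S_j$ and $S_j'$ are sums of independent Bernoulli variables. Since $r_n=o(n)$, their means are $(ta_j+o(1))L$ and $((1-t)b_j+o(1))L$. For each fixed $\varepsilon>0$, Bernstein's inequality gives
$$\max_j\Big(|S_j/L-ta_j|+|S_j'/L-(1-t)b_j|\Big)\le\varepsilon\tag{8}$$
except with probability $O(e^{-c_\varepsilon L})=o(\delta_n)$. For small $\varepsilon$ and large $n$, (7) and (8) force $\varphi_n=1$. This proves (i).

**The two locations.** The two laws of the sample differ in only $r_n$ coordinates. Their overlap is
$$\omega_n=\sum_x\min\{P_n^{\otimes r_n}(x),Q_n^{\otimes r_n}(x)\}.$$
We bound it by the change of measure of Chernoff [12]. Let $\theta\in(0,1)$ attain $N^*$, and put $w_j=a_j^\theta b_j^{1-\theta}$. Stationarity in $\theta$ says that $\sum_jI(w_j,a_j)=\sum_jI(w_j,b_j)$. Moreover
$$\theta I(w_j,a_j)+(1-\theta)I(w_j,b_j)=N_\theta(a_j,b_j),$$
so both sums equal $N^*$.

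Let $V_n$ be the law of the form (6) with coefficients $w_j$, and let $\rho=Lr_n/n\sim H/c$. Under $V_n^{\otimes r_n}$, the count of letter $j$ has mean $\rho w_j$ and variance at most $\rho w_j$. Since $\rho\to\infty$ and $L/n\to0$,
$$\frac1\rho\log\frac{V_n^{\otimes r_n}}{P_n^{\otimes r_n}}\longrightarrow\sum_j\Big(w_j\log\frac{w_j}{a_j}-w_j+a_j\Big)=N^*$$
in $V_n^{\otimes r_n}$-probability. The same holds with $Q_n$ in place of $P_n$. Hence $\omega_n\ge\frac12e^{-\rho(N^*+o(1))}$. As $N^*<c$, we get $\omega_n/\delta_n\to\infty$.

A set of $r_n$ consecutive integers cannot contain both $k_n$ and $k_n+r_n$. The two noncoverage probabilities thus sum to at least $\omega_n$. By (i), the two miss probabilities sum to at least $\omega_n-2\delta_n>2\delta_n$. ∎

*Proof of the lower bound in Theorem 1.* Given $c>\kappa_{u,v}$, continuity provides $t\in(u,v)$ with $\kappa(t)<c$. Both locations in Proposition 6 eventually lie in $[un,vn]$, so $R_n>r_n$. Let $c\downarrow\kappa_{u,v}$. ∎

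**The kernel Fisher discriminant test** Let $\hat\mu_{1:k}$ and $\hat\mu_{k+1:n}$ be the means of the two segments in the feature space of a kernel. Let $\hat\Sigma_k$ be the average of their empirical covariance operators, weighted by segment length. The statistic of [1] is
$$
T_n=\max_{u_0n\le k\le v_0n}\frac{\frac{k(n-k)}n\big\|(\hat\Sigma_k+\gamma\mathrm I)^{-1/2}(\hat\mu_{k+1:n}-\hat\mu_{1:k})\big\|^2-d_1}{\sqrt2\,d_2},
$$
where $d_1=\mathrm{Tr}\{(\hat\Sigma_k+\gamma\mathrm I)^{-1}\hat\Sigma_k\}$ and $d_2^2=\mathrm{Tr}\{(\hat\Sigma_k+\gamma\mathrm I)^{-2}\hat\Sigma_k^2\}$. The square root in $d_2$ is not printed in [1], but it is needed for the unit variance stated there. We set the ratio to zero when $d_2=0$.

**Proposition 7** *Assume (R), and let $0<u_0<1/2<v_0<1$. Take any kernel under which two points have distinct features, and any regularization parameters $\gamma_n>0$. For $t=1/2$ and every $c>1$, Proposition 6 holds with laws supported on these two points, and with $\varphi_n$ the level-$\alpha_n$ permutation test based on $T_n$.*

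*Proof.* Call the points $0$ and $1$. Consider a sample with $M$ ones, where $0<M<\min(u_0,1-v_0)n$. Let $M_k$ be the number of ones up to time $k$, and let $s=k/n$. Each $\hat\Sigma_k$ has rank one, so $d_1=d_2$, and both the kernel and $\gamma$ cancel from the ratio. The decomposition of the total variance into within-segment and between-segment parts then gives
$$T_n=\max_k\frac1{\sqrt2}\Big(\frac{\chi_k^2}{1-\chi_k^2/n}-1\Big),\qquad \chi_k^2=\frac{(M_k-Ms)^2}{Ms(1-s)(1-M/n)} .$$
On such samples, $\varphi_n$ is the permutation test based on $\max_k\chi_k^2$.

Choose $1<c_1<c_0<c$. In (6), take $p=1$, $a_1=\lambda(1+\xi)$ and $b_1=\lambda(1-\xi)$, where $\xi>0$ is small and $\lambda=2c_0/\xi^2$. Taylor expansion gives
$$N_\theta(a_1,b_1)=4c_0\theta(1-\theta)+O(\xi)$$
uniformly in $\theta$, so $N^*<c$ for small $\xi$. The last step of the preceding proof then yields (ii) once (i) is known.

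By (8), $M/L$ is close to $\lambda$ and $\chi^2_{k_n}/L$ is close to $\lambda\xi^2=2c_0$. Thus, except with probability $o(\delta_n)$,
$$\lambda L/2\le M\le2\lambda L,\qquad \chi^2_{k_n}\ge2c_1L .$$
Fix such a sample and reorder it uniformly. The event $\chi_k^2\ge2c_1L$ means that $|M_k/M-s|\ge d$, where
$$d^2=2c_1Ls(1-s)(1-M/n)/M\le\xi^2 .$$
Hoeffding's bound for sampling without replacement [13] bounds the two tails by $\exp\{-M\,\mathrm{kl}(s\pm d,s)\}$, where $\mathrm{kl}$ is the Bernoulli relative entropy. Uniformly in $s\in[u_0,v_0]$,
$$M\,\mathrm{kl}(s\pm d,s)=(1+O(\xi))\frac{Md^2}{2s(1-s)}=(1+O(\xi)+o(1))\,c_1L .$$
For small $\xi$ and large $n$, this is at least $c_2L$ for some $c_2>1$.

Each nonempty upper-tail event has the form $\{M_k\ge i\}$ with $0\le i\le M$. Since $M_k$ is nondecreasing in $k$, the events with the same $i$ are nested. The same is true of the lower tails. The permutation $p$-value is therefore at most $2(M+1)e^{-c_2L}$, which is below $\alpha_n$ for large $n$. This proves (i). ∎

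Thus no method of localization, applied after this test, can improve on the constant one uniformly over distributions.

## 6 Extensions and related works

**Extensions** A test may control false alarms under every i.i.d. law without having the same permutation level. For sufficiently small levels, this does not affect the answer.

**Corollary 8** *Assume (R) and $\log n=o(L)$. Theorem 1 remains true if the resolution is defined over all tests whose false-alarm probability is at most $\alpha_n$ under every i.i.d. law.*

*Proof.* The class of tests is larger, so the lower bound persists. For the upper bound, let $t=k^\star/n$ and draw an i.i.d. sample from $tP+(1-t)Q$. Exactly $k^\star$ observations come from the component $P$ with probability at least $1/(n+1)$. Since $\bar\varphi$ is symmetric, it follows that $\mathbb E_{k^\star}\bar\varphi\le(n+1)\alpha_n$.

Put $\alpha_n'=2(n+1)\alpha_n/\delta_n$. The test $\varphi\,\mathbf 1\{\bar\varphi\le\alpha_n'\}$ has permutation level $\alpha_n'$. By Markov's inequality, it differs from $\varphi$ with $\mathbb P_{k^\star}$-probability at most $\delta_n/2$. Apply Theorem 1 with $(\alpha_n',\delta_n/2)$, noting that $\log(1/\alpha_n')\sim L$. ∎

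**Related works** Dümbgen [2] analyses nonparametric estimators based on seminorms, and Garreau and Arlot [3] analyse kernel least squares. Minimax localization rates are obtained in [4] for densities and in [5] for means. These results express accuracy through a specified size of the change. Theorem 1 expresses it through the level of an arbitrary test.

The closest line of work is distribution-free localization [6, 7, 8], which has a sequential counterpart [14]. We share with it the use of exchangeability within segments. In particular, Hore and Ramdas [8, Theorem A.2] obtain coverage conditional on any detection rule. Our contribution is a length guarantee for every permutation test and every pair of distributions, together with its optimal constant.

Choosing between two candidate locations is an instance of the likelihood-free testing problem of Gerber and Polyanskiy [15]. They show that it is equivalent to two-sample testing, up to constants, when the unlabelled batch is at least as large as the labelled samples. Here the batch is a vanishing fraction of the sample.

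The link between hypercontractivity and joint probabilities of small sets goes back to Ahlswede and Gács [16]. The removal scheme in Lemma 4 is a weighted form of the smallest-last ordering of a graph [17].

## 7 Conclusion

For a single change-point and under (R), a permutation test of level $\alpha$ always allows the change to be located within about $n\log(1/\delta)/\log(1/\alpha)$ instants, with miss probability $\delta$. The kernel Fisher discriminant test shows that no smaller constant is possible in general. For changes away from the centre, the exact constant is governed by $\kappa$.

The result concerns the worst case: the least favourable laws depend on $n$, and particular models may allow shorter intervals. Our rule also examines all reorderings of the sample. We do not know whether the same resolution can be reached with polynomially many evaluations of the test.
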